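\documentclass[a4paper,twoside]{article}
\usepackage{amsmath,amssymb}
\title{Finding the admissible arcs of the transportation problem in the plane in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\begin{document}
\maketitle

\begin{abstract}
When a transportation problem in the plane is solved by the primal-dual algorithm, the dual variables change many times while the \(N\) points stay where they are. After each change the admissible arcs must be found again, and the standard method needs time of order \(N\log N\). We ask whether this logarithm is paid for the dual variables or only for the positions of the points.

We show that it is paid only for the positions, both for the Euclidean distance and for its square. Any \(N\) points can be organized once, in time \(O(N^{2+\varepsilon})\), so that for arbitrary real weights their weighted Voronoi diagram is found in expected time \(O(N)\). The admissible arcs are then listed in time linear in \(N\) and in their number. For a pixel grid no preparation is needed, and we obtain the exact distance transform of a real-valued image for the unsquared Euclidean distance in linear expected time. The main tool is that points known in advance can all be located in an arbitrary triangulation in linear time.

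\vspace{.3cm}
{\bf Mathematics Subject Classification (2020)}: Primary 68U05; Secondary 90C08, 68W20.
\end{abstract}

\section{Introduction.}

Let \(K_1\) and \(K_2\) be finite sets of points in the plane, the {\em sources} and the {\em sinks}. An amount \(p(u)\) is stored at each source \(u\), an amount \(q(v)\) is demanded at each sink \(v\), and the two totals agree. Moving one unit from \(u\) to \(v\) costs \(\delta(u,v)\), where either
\begin{equation}\label{euc}
\delta(u,v)=|u-v|
\end{equation}
or
\begin{equation}\label{sq}
\delta(u,v)=|u-v|^2 .
\end{equation}
Problem: Meet all demands at the least total cost.

The primal-dual algorithm keeps dual variables \(\alpha(u)\) and \(\beta(v)\) which are {\em feasible}, meaning that \(\alpha(u)+\beta(v)\le\delta(u,v)\) on \(K_1\times K_2\). Goods are sent only along the {\em admissible arcs}, the pairs \((u,v)\) for which equality holds. When nothing more can be sent, a labeling procedure yields sets \(L\subset K_1\) and \(U\subset K_2\), some dual variables are changed by
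\begin{equation}\label{theta}
\Theta=\min\{\delta(u,v)-\alpha(u)-\beta(v):\ u\in L,\ v\in U\},
\end{equation}
and the search for admissible arcs starts again.

Kaijser \cite{Kai09} gave stopping criteria which shorten this search. For the distance (\ref{euc}) he expected a search time of roughly \(O(N)\) in most situations, where \(N\) is the number of points. For points which do not form a grid he proposed to organize them beforehand, at a cost of \(O(N^2)\), according to which points lie northeast or northwest of which.

This suggests a question which we have not seen posed. {\em Is there any way to organize the points once, so that every later search takes linear time, wherever the points lie and whatever the dual variables are?}

The known worst-case method uses weighted Voronoi diagrams, which were applied to matching and transportation in \cite{Vai89,AV95}. The diagram of the sources with weights \(\alpha\) can be built in time \(O(N\log N)\), see \cite{For87} for (\ref{euc}) and \cite{Aur87} for (\ref{sq}). The sinks can be located in it within the same bound \cite{Kir83}. When all data are integers that fit in a machine word, Chan and P\u{a}tra\c{s}cu \cite{CP10} obtain \(N2^{O(\sqrt{\log\log N})}\) for locating \(N\) points and for convex hulls in space, which covers (\ref{sq}). On a grid, the minima \(\min_u(\delta(u,v)-\alpha(u))\) can be found in linear time for (\ref{sq}) and for the \(L^1\)-metric \cite{Luc97,FH12}. Those methods treat rows and columns separately, and do not apply to (\ref{euc}).

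More is known for diagrams without weights. The diagram of a subset is obtained from that of the whole set in linear expected time \cite{CD02}. Linear time suffices for points taken from disjoint unit discs known in advance \cite{LS10}, and expected time \(O(N\sqrt{\log N})\) suffices for points sorted by both coordinates \cite{HRSW26}. With real weights we know of no bound \(o(N\log N)\) for arbitrary prepared points, nor for a grid with the distance (\ref{euc}).

This paper has three aims. The first is to show that the northeast--northwest organization cannot remove the logarithm in the worst case (Theorem 1).

The second is to give an organization with which all \(N\) points can be located in any triangulation with \(m\) triangles in expected time \(O(N+m)\). For arbitrary points it is built in time \(O(N^{2+\varepsilon})\) (Theorem 3). A grid needs no preparation (Theorem 2).

The third is to answer the question affirmatively. For both distance-functions and all real weights, the diagram and the number \(\Theta\) are found in expected time \(O(N)\), and the \(A\) admissible arcs in expected time \(O(N+A)\) (Theorems 4 and 5). These bounds are optimal. They concern a single search, and we make no claim about the number of searches which the primal-dual algorithm performs.

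The paper is arranged as follows. Section 2 fixes the terminology and Section 3 contains the lower bound. Section 4 gives the principle by which points are located, and Sections 5 and 6 carry it out for grids and for arbitrary sets. Sections 7 and 8 collect what we need about weighted diagrams and random samples. In Section 9 we compute the diagram, and in Section 10 the admissible arcs. Section 11 is a summary.

\section{Notation and terminology.}

Throughout, \(K\) is a set of \(N\ge2\) points which contains \(K_1\) and \(K_2\). As in \cite{Kai09}, its elements are called {\em pixels}. We call \(K\) a {\em grid} if it consists of the integer points of a rectangle \([1,n_1]\times[1,n_2]\). The sets \(K_1\) and \(K_2\) may overlap, and no general position is assumed.

Time is counted on the usual real RAM. Arithmetic and comparisons of real numbers, finding the roots of a polynomial of bounded degree, and drawing a uniform random number from \([0,1]\) each take one step. So do arithmetic, division with remainder and addressing for integers of logarithmic length. Real numbers cannot be rounded to integers. Expectations refer only to the random choices of the algorithm, and the answers do not depend on these choices.

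A {\em triangulation} is an edge-to-edge subdivision into triangles of an outer triangle, given together with its incidences. The outer triangle has \(K\) in its interior, and its corners are the only vertices on its boundary. A subdivision of a convex polygon into convex polygons can be {\em completed} to a triangulation in linear time, by cutting up each polygon and adding a triangulated frame.

We say that a pixel \(z\) is {\em inside} a convex polygon \(\Delta\) if \(z+(t,t^2)\) is an interior point of \(\Delta\) for all small \(t>0\). The set of these pixels is denoted by \(K[\Delta]\). It is cut out of \(K\) by one half-plane, open or closed, for each side of \(\Delta\). Each pixel is inside exactly one triangle of a triangulation.

A {\em block} is a sequence of pixels whose length and whose \(k\)th term are available in constant time. Our blocks are stored arrays or arithmetic progressions. Let \(0<\theta<1\). We say that \(K\) is {\em organized with exponent \(\theta\)} if, for every triangulation \(T\) with \(m\) triangles, we can write all the sets \(K[\Delta]\), \(\Delta\in T\), as disjoint unions of blocks in total expected time
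\begin{equation}\label{org}
O(m+m^{1-\theta}N^{\theta}).
\end{equation}
Reading the blocks then locates every pixel in time \(O(m+N)\). It will be important that (\ref{org}) is much smaller than \(N\) when \(m\) is much smaller than \(N\).

\section{Organizing along the diagonal directions is not enough.}

The structure of \cite[Section 13]{Kai09} depends only on how the pixels are ordered by their first and by their second coordinates. The following counting argument is of the kind used by Seidel \cite{Sei85} for convex hulls of presorted points.

\begin{thm}
Let \(\delta\) be given by (\ref{euc}) or (\ref{sq}). Suppose that an algorithm receives \(n\) sources, \(n\) sinks, feasible dual variables, and any tables which depend only on the two coordinate orders of the pixels. If it lists the admissible arcs as pairs of indices, then its expected time is \(\Omega(n\log n)\) on some input in which each pixel has exactly one admissible arc.
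\end{thm}
{\bf Proof.} Put \(e_1=(1,1)/\sqrt2\) and \(e_2=(1,-1)/\sqrt2\). For a permutation \(\pi\) of \(1,\dots,n\), take the sources and sinks
\[
u_k=-2nk\,e_1+\pi(k)\,e_2,\qquad v_l=l\,e_2 .
\]
For every \(\pi\) the order by first coordinate is \(u_n,\dots,u_1,v_1,\dots,v_n\), and the order by second coordinate is \(u_n,\dots,u_1,v_n,\dots,v_1\). Let \(\beta=0\), and let \(\alpha(u_k)\) be \(2nk\) in case (\ref{euc}) and \((2nk)^2\) in case (\ref{sq}). Since
\[
|u_k-v_l|^2=(2nk)^2+(\pi(k)-l)^2,
\]
these variables are feasible, and the admissible arcs are the pairs \((u_k,v_{\pi(k)})\).

Fix the random numbers. The computation is then a tree of bounded branching in which the \(n!\) inputs reach different leaves, so the mean depth of these leaves is \(\Omega(\log n!)\). Averaging over the random numbers gives the theorem. QED.

\section{Locating pixels from coarse to fine.}

We use the following theorem of Kirkpatrick \cite{Kir83}. There are constants \(d\) and \(\gamma<1\) such that, from a triangulation \(T_0\) with \(m\) triangles, one can construct in time \(O(m)\) triangulations \(T_1,\dots,T_h\) of the same outer triangle with these properties:
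\begin{itemize}
\item \(T_j\) has \(m_j=O(\gamma^jm)\) triangles, and \(m_h=1\);
\item each triangle of \(T_j\), \(j<h\), has a list of at most \(d\) triangles of \(T_{j+1}\) which cover it;
\item each triangle of \(T_{j+1}\) occurs in at most \(d\) of these lists.
\end{itemize}

Ordinarily each point is sent through this hierarchy by itself, and this causes the logarithm. We shall instead pass on short descriptions of whole sets of points.

\begin{lem}
Suppose that the sets \(K[\Delta]\) can be given {\em descriptions} such that:

(i) a description of \(K\) is found in time \(O(N^{2/3})\);

(ii) if \(\Delta\) is covered by at most \(d\) triangles \(\Delta_t\) with disjoint interiors, and \(k=\sum_t|K[\Delta_t]|\), then a description of \(K[\Delta]\) is found from descriptions of the sets \(K[\Delta_t]\) in time \(O((1+k)^{2/3})\);

(iii) a description of \(k\) pixels is turned into blocks in time \(O((1+k)^{2/3})\).

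\noindent Then \(K\) is organized with exponent \(2/3\).
\end{lem}
{\bf Proof.} Construct the hierarchy, and describe the sets belonging to \(T_h,\dots,T_0\) in this order. The numbers \(k\) for the triangles of \(T_j\) have sum at most \(dN\). By H\"older's inequality, the time spent on \(T_j\) is of order at most
\[
m_j^{1/3}(m_j+dN)^{2/3}\le m_j+m_j^{1/3}(dN)^{2/3}.
\]
Since \(m_j=O(\gamma^jm)\), the sum over \(j\) is \(O(m+m^{1/3}N^{2/3})\). The same estimate covers the final conversion into blocks. QED.

\section{Locating pixels when they form a grid.}

We use the fact, familiar from integer programming \cite{Len83}, that the integer points of a convex set lie on few parallel lines.

\begin{thm}
A grid is organized with exponent \(2/3\), without preparation and without random choices.
\end{thm}
{\bf Proof.} We describe a set of \(s\) pixels by a partition into at most \(12\sqrt s+1\) arithmetic progressions. For \(K\) we take the rows or the columns, whichever are fewer. Thus (i) and (iii) of Lemma 1 hold.

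To verify (ii), put \(S=K[\Delta]\) and \(s=|S|\le k\). A half-plane cuts an initial or a final part out of a progression, and bisection finds that part. Hence in time \(O((1+\sqrt k)\log(2+k))\) we can write \(S\) as \(O(1+\sqrt k)\) progressions, and compute \(s\) and the convex hull \(\Pi\) of their end points. As \(S\) is the set of integer points of a convex set, \(S=\Pi\cap\mathbb Z^2\). If \(\Pi\) has no interior, then \(S\) is empty or a single progression, determined by \(\Pi\) and \(s\).

Otherwise \(\Pi\) has area at most \(s\), by Pick's formula. Let \(a\) be a leftmost and \(b\) a rightmost vertex of \(\Pi\), and let \(c\) be a vertex farthest from the line \(ab\). Every \(z\in\Pi\) can be written
\begin{equation}\label{box}
z=a+\lambda(b-a)+\mu(c-a),\qquad|\mu|\le1,\quad|\lambda|\le2 .
\end{equation}
The bound on \(\mu\) comes from the choice of \(c\), and the bound on \(\lambda\) follows by comparing first coordinates.

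The lattice
\[
\Lambda=\{(w\cdot(b-a),\,w\cdot(c-a)):\ w\in\mathbb Z^2\}
\]
has index \(D=|\det(b-a,c-a)|\le2s\) in \(\mathbb Z^2\). It therefore contains \(D\mathbb Z^2\), and it is generated by \((D,0)\), \((0,D)\) and the images of the two unit vectors reduced modulo \(D\). These generators have entries at most \(D\). So Euclid's algorithm and Lagrange's reduction give, in \(O(\log 2D)\) steps, a basis of \(\Lambda\) whose first vector is a shortest non-zero vector. By Minkowski's theorem this vector has length at most \(\sqrt{2D}\le2\sqrt s\).

Let \(w,w'\) be the corresponding basis of \(\mathbb Z^2\). By (\ref{box}) we have \(|w\cdot(z-a)|\le6\sqrt s\) on \(\Pi\). The map \(z\mapsto(w\cdot z,w'\cdot z)\) is a bijection of \(\mathbb Z^2\), and in these coordinates \(\Pi\) meets at most \(12\sqrt s+1\) columns. The part of \(S\) in a column is a progression. We find all of them by following the upper and lower boundaries of \(\Pi\), using integer division.

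All integers involved are of size \(N^{O(1)}\), and the total time is \(O((1+\sqrt k)\log(2+k))\). Hence (ii) holds. QED.

\section{Locating pixels when their positions are arbitrary.}

\begin{thm}
For every \(\varepsilon>0\) there is a \(\theta<1\) such that any set of \(N\) points in the plane can be organized with exponent \(\theta\), by tables built in time \(O(N^{2+\varepsilon})\). In particular, all the points can then be located in any triangulation with \(m\) triangles in expected time \(O(N+m)\).
\end{thm}
{\bf Remark.} Here and below the constants may depend on \(\varepsilon\). The vertices of the triangulation are arbitrary and need not be known when the tables are built.

\medskip
Two auxiliary results precede the proof. The first is the theorem with larger tables.

\begin{prop}
Any set \(S\) of \(n\) points can be organized with exponent \(2/3\), without random choices, by tables built in time polynomial in \(n\).
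\end{prop}
{\bf Proof.} Consider a subset \(F\subset S\). The order of the numbers \(y-ax\), \((x,y)\in F\), changes only when \(a\) passes the slope of a line through two points of \(F\). Store the sorted list of these slopes. Store also the order for each of them and for each open interval into which they divide the real line, and the order by \(x\).

For any half-plane \(H\), open or closed, \(F\cap H\) is an initial or a final part of one of the stored orders. Two bisections, in time \(O(\log(2+|F|))\), tell which order and which part. We call this information the {\em code} of \(H\) in \(F\). There are \(O(n^3)\) possible codes.

Let \(\mathcal F\) be the family of all intersections of three such initial or final parts of \(S\) itself. It has polynomially many members and contains \(S[\Delta]\) for every triangle \(\Delta\). Number the members, store each as an array, and build the search structure above for each. The description of a member is its number. Then (i) and (iii) of Lemma 1 are immediate.

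In (ii), let \(H_1,H_2,H_3\) be the half-planes which define \(S[\Delta]\). Then
\[
S[\Delta]=\bigcup_t\big(S[\Delta_t]\cap H_1\cap H_2\cap H_3\big).
\]
The right-hand side is determined by at most \(d\) numbers of members and at most \(3d\) codes, and the codes are found in time \(O(\log(2+k))\). As \(d\) is a constant, there are polynomially many such combinations. For each of them we compute the union in advance and, if it belongs to \(\mathcal F\), enter its number in a table. One look at this table completes (ii). QED.

\medskip
The second result is the usual multi-level structure of range searching (compare \cite{CSW92}), with a branching so large that its depth is bounded.

\begin{lem}
There is an absolute constant \(c\) with the following property. For fixed \(0<\eta<1\) one can, in time \(O(N^{2+c\eta})\), store a family of subsets of \(K\) as arrays so that, for every convex polygon \(\tau\) with at most four sides, \(K[\tau]\) is found in time \(O(\log N)\) as a disjoint union of \(O(1)\) stored sets.
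\end{lem}
{\bf Proof.} We use the cutting theorem \cite{Cha93}: given \(n\) lines and \(1<r\le n\), one can divide the plane in time \(O(nr)\) into \(O(r^2)\) possibly unbounded triangles, the interior of each being met by at most \(n/r\) lines. For \(r>n\) a triangulation of the arrangement of the lines serves the same purpose. Put \(r=\lceil N^\eta\rceil\).

First consider one half-plane and a set \(S\subset K\) of \(n\) pixels. Represent a pixel \((x,y)\) by the line \(b=y-ax\) in the \((a,b)\)-plane, and apply the cutting theorem. For each relatively open face of each triangle, store the three sets of pixels whose lines lie above the face, lie below it, or contain it. The remaining lines meet the interior of the triangle, so there are at most \(n/r\) of them. Treat them recursively.

Given a half-plane bounded by \(y=ax+b\), we find a face containing \((a,b)\) in time \(O(\log r)\), take the appropriate stored sets, and continue with the remaining lines. The recursion has at most \(1+1/\eta\) levels. A second copy, with the coordinates interchanged, handles vertical boundaries.

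At depth \(j\) there are \(O(r^{2j})\) subproblems, each with at most \(n/r^j\) pixels and \(O(r^2)\) stored sets. So the squared sizes of the stored sets have sum \(O(r^2n^2)\), and the construction takes time \(O(n^2r^{c_1})\) for an absolute constant \(c_1\).

Now apply the same construction to every stored set, through four generations starting from \(K\), one for each side of \(\tau\). Each generation multiplies the sum of squared sizes by \(O(r^2)\), and the number of sets in an answer by \(O(1)\). QED.

\medskip\noindent
{\bf Proof of Theorem 3.} Build the structure of Lemma 2, and organize each stored set with at most \(N^\eta\) elements by Proposition 1. If \(\eta\le1/2\) is small enough, this takes time \(O(N^{2+\varepsilon})\).

Let \(T\) have \(m\) triangles. If \(m\ge N^2\), we send each pixel through Kirkpatrick's hierarchy, in time \(O(m+N\log m)=O(m)\). Assume therefore that \(m<N^2\), and put \(\ell=\log_2N\).

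We first divide \(T\) into small parts by the standard device of a random trapezoidal decomposition \cite{CS89}. Call a randomly drawn direction vertical. With probability one, no two vertices of \(T\) lie on a vertical line. Choose the three outer edges, and choose each other edge independently with probability \(1/\ell\). From each end point of a chosen edge draw walls upwards and downwards, within the outer triangle, until they hit a chosen edge. The chosen edges and the walls bound trapezoids, some of which may be triangles. Their expected number is \(O(1+m/\ell)\).

An inner vertex \(z\) emits walls with probability at most \(\deg(z)/\ell\). These walls cross only edges not incident with \(z\), and each such edge stops a wall with probability at least \(1/\ell\). A wall from a corner crosses \(O(m)\) edges. So the expected total number of crossings is \(O(\sum_z\deg(z)+m)=O(m)\).

Sort the emitting vertices from left to right, in expected time \(O((1+m/\ell)\log m)=O(m)\). Trace the walls through \(T\) in this order, so that the crossings on each edge appear sorted. In expected time \(O(m)\) we thus obtain the subdivision which \(T\) induces on each trapezoid \(\tau\). Complete it to a triangulation \(T_\tau\) with \(m_\tau\) triangles. Then \(E\sum_\tau m_\tau=O(m)\). Moreover \(m_\tau=O(1+k_\tau)\), where \(k_\tau\) is the number of edges of \(T\) which meet the interior of \(\tau\).

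A trapezoid is determined by two edges and two vertices, so there are \(O(N^8)\) candidates. A candidate with \(k_\tau>12\ell^2\) occurs with probability at most \((1-1/\ell)^{12\ell^2}\le N^{-12}\). Since always \(k_\tau=O(N^2)\), we get
\begin{equation}\label{max}
E\max_\tau m_\tau=O(\ell^2).
\end{equation}

Next find all the sets \(K[\tau]\) by Lemma 2, in expected time \(O(m+\ell)\). It remains to divide each \(K[\tau]\) into blocks according to \(T_\tau\), since a triangle of \(T_\tau\) within \(\tau\) lies in a known triangle of \(T\).

If \(|K[\tau]|\le N^\eta\), then \(K[\tau]\) consists of \(O(1)\) sets which are already organized. They are handled in time \(O(m_\tau+m_\tau^{1/3}|K[\tau]|^{2/3})\). By the inequalities of H\"older and Jensen, the expected sum of these times is \(O(m+m^{1/3}N^{2/3})\).

If \(|K[\tau]|>N^\eta\), we apply Lemma 2 to each triangle of \(T_\tau\) within \(\tau\). There are at most \(N^{1-\eta}\) such trapezoids, so by (\ref{max}) the expected time is \(O(N^{1-\eta}\ell^3)\).

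All these times are bounded by (\ref{org}) with \(\theta=1-\eta/2\). QED.

\section{Cells, pieces and conflicts.}

Fix a non-empty set \(X\subset K\) of {\em sites} with real weights \(\alpha(u)\), and a closed triangle \(B\) with \(K\) in its interior. For non-empty \(R\subset X\) put
\[
f_u(z)=\delta(u,z)-\alpha(u),\qquad\varphi_R(z)=\min_{u\in R}f_u(z).
\]
A site \(u\in R\) is {\em visible} in \(R\) if it is the only minimizer at some point of \(B\). Its {\em cell} is then
\[
V_R(u)=\{z\in B:f_u(z)=\varphi_R(z)\}.
\]
Two functions \(f_u\) agree only on a subset of a line or a conic. Hence the cells cover \(B\) and have disjoint interiors. They form the {\em diagram} of \(R\).

We shall cut each cell into closed {\em pieces}, and call the site of the cell their {\em owner}. A site \(x\in X\) is {\em in conflict} with a piece \(\sigma\) owned by \(u\) if \(f_x<f_u\) somewhere in \(\sigma\). No site of \(R\) is in conflict with a piece of \(R\).

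The geometry in the next proposition is classical \cite{Sha85,Aur87}. We give a proof because admissible arcs are ties, so that we cannot assume degenerate cases away.

\begin{prop}
For either distance-function, each cell is bounded by a simple closed curve, and the pieces can be defined so that the following holds.

(a) There are \(O(|R|)\) pieces, and they are found from the diagram in time \(O(|R|)\). Each has three sides, which are segments or conic arcs, and it has at most one neighbour across each side.

(b) For each piece \(\sigma\) of \(R\) there is a set \(D\subset R\) of at most six sites such that \(\sigma\) is a piece, with the same owner, of every \(R'\) with \(D\subset R'\subset R\).

(c) The pieces in conflict with a given site are connected through common sides.

(d) From the diagram one can construct in time \(O(|R|)\) a triangulation \(T_R\), with at most two pieces attached to each triangle, which has the following property. If a site inside a triangle is in conflict with some piece, then it is in conflict with a piece attached to that triangle.
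\end{prop}
{\bf Proof.} {\em The Euclidean distance.} Say that \(u'\ne u\) {\em dominates} \(u\) if \(\alpha(u')-\alpha(u)\ge|u'-u|\). In that case \(f_{u'}\le f_u\) everywhere. If \(u\) is not dominated in \(R\), it is the only minimizer at the point \(u\). Thus the visible sites are the undominated ones. Domination is a strict partial order, so every other site is dominated by a visible site.

Let \(u,u'\) be visible, and put \(w=u'-u\) and \(a=\alpha(u')-\alpha(u)\), so that \(|a|<|w|\). Write \(z=u+te\) with \(t\ge0\) and \(|e|=1\). The inequality \(f_u(z)\le f_{u'}(z)\) reads \(t+a\le|z-u'|\). Since \(t+a+|z-u'|\ge|w|+a>0\), it is equivalent to its square, that is, to
\[
t\,g_{u'}(e)\le1,\qquad\text{where}\quad g_{u'}(e)=\frac{2(a+e\cdot w)}{|w|^2-a^2}.
\]
Equality holds in one form exactly when it holds in the other. Each side of \(B\) also gives a condition \(t\,g(e)\le1\), with \(g\) linear.

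These functions \(g\) are distinct. Indeed, the map \((a,w)\mapsto(a,w)/(|w|^2-a^2)\) is its own inverse, and the perpendicular bisector of two sites contains no side of \(B\). Being affine, two of them agree in at most two directions \(e\). Their maximum \(G\) is positive and continuous, and
\[
V_R(u)=\{u+te:\ 0\le t\le1/G(e)\}.
\]
A piece is the part of the cell belonging to a maximal interval of directions, of positive length, on which \(G\) equals one function \(g\). Each \(g\) takes negative values, so a cell has at least two pieces. A piece is bounded by two segments from \(u\) and an outer arc. If \(g=g_{u'}\), this arc is a component of \(V_R(u)\cap V_R(u')\), and so it is also the outer arc of a piece owned by \(u'\).

Place a node at each visible site and one outside each side of \(B\), and draw an edge across each outer arc. Consecutive edges around a site lead to different nodes. Hence each face of this plane multigraph has length at least three, and Euler's formula gives (a).

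For (b), let \(D\) consist of \(u\) and the sites, at most three, which give \(G\) on the interval and just beyond its two ends. They remain visible in \(R'\). The function \(G\) for \(R'\) is at most the old one, since the cell can only grow. It is therefore unchanged on a neighbourhood of the interval.

If \(f_x<\varphi_R\) at \(z\), the same holds on the whole segment from \(z\) to \(x\), because \(f_x\) decreases along it at unit rate and \(\varphi_R\) is 1-Lipschitz. So \(\{z\in B:f_x(z)<\varphi_R(z)\}\) is relatively open and connected, and it contains \(x\) unless it is empty. It stays connected when the corners of the pieces are removed, which gives (c).

Two pieces with a common outer arc together form a simple quadrilateral with straight sides. A piece whose outer arc lies on the boundary of \(B\) is a triangle. Cut each quadrilateral by an inner diagonal, attach to each triangle the one or two pieces from which it came, and complete the subdivision. This gives (d), since a site in conflict with some piece is in conflict with every piece containing it.

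\medskip
{\em The squared distance.} Put \(b(u)=(|u|^2-\alpha(u))/2\) and \(\Phi(z)=\max_{u\in R}(u\cdot z-b(u))\). Then
\begin{equation}\label{leg}
\varphi_R(z)-f_x(z)=2\big(x\cdot z-\Phi(z)-b(x)\big).
\end{equation}
The cells are the projections of the facets of the graph of the convex function \(\Phi\) over \(B\). They are convex polygons which meet edge to edge, with \(O(|R|)\) edges in all. The pieces are the triangles obtained by drawing, in each cell, the diagonals from its lexicographically smallest vertex. This gives (a).

For (b), let \(D\) consist of the owner \(u\) and its neighbours across the edges of \(V_R(u)\), at most five, which end at a corner of \(\sigma\). We have \(V_R(u)\subset V_{R'}(u)\subset V_D(u)\), and these convex polygons coincide near the corners of \(\sigma\). So the corners remain vertices, the smallest vertex remains the smallest, and the side of \(\sigma\) opposite to it remains an edge.

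By (\ref{leg}) the set where \(f_x<\varphi_R\) is open and convex, and (c) follows as before.

For a point \(x\) of the plane, let \(F(x)\) be the set where \(x\cdot z-\Phi(z)\) attains its maximum over \(z\in B\). It is a face of the diagram, that is, a vertex, an edge or a cell. For a face \(F\) put \(W(F)=\{x:F\subset F(x)\}\). This set is the convex hull of the sites whose cells contain \(F\), plus the cone spanned by the outer normals of those sides of \(B\) which contain \(F\).

The sets \(W(F)\) form a plane section of the normal fan of the polyhedron \(\{(z,t):z\in B,\ t\ge\Phi(z)\}\). So they are the faces of a convex subdivision of the plane, the {\em dual subdivision}, and \(F(x)=F\) precisely on the relative interior of \(W(F)\). The dual subdivision is read off from the diagram in linear time.

Restrict it to \(B\) and complete it to \(T_R\). To a triangle lying in the region \(W(\{z\})\) of a vertex \(z\), attach a piece containing \(z\). For \(x\) in this triangle, (\ref{leg}) attains its maximum over \(B\) at \(z\). This gives (d). QED.

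\section{A sampling lemma.}

The following is a form of the sampling bounds of Clarkson and Shor \cite{CS89} and of Chazelle and Friedman \cite{CF90}. We fix a site \(u_0\), which will belong to all samples.

\begin{lem}
Let \(u_0\in S\subset X\). Let \(R\) contain \(u_0\), and each other site of \(S\) independently with probability \(1/2\). Let \(k(\sigma)\) be the number of sites of \(S\) in conflict with \(\sigma\). Then
\[
E\sum_{\sigma\ \mathrm{piece\ of}\ R}(3/2)^{k(\sigma)}=O(|S|).
\]
\end{lem}
{\bf Proof.} Obtain \(R'\) from \(R\) by the same halving. Fix a piece \(\sigma\) of some subset of \(S\) containing \(u_0\). Let \(C\subset S\) be the set of sites in conflict with \(\sigma\), put \(k=|C|\), and note that \(u_0\notin C\). For a random set \(Y\), write \(P[Y]\) for the probability that \(\sigma\) is a piece of \(Y\).

A set having \(\sigma\) as a piece is disjoint from \(C\). So by independence
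\[
P[R]=(1/2)^k\,P[R\setminus C],\qquad P[R']=(3/4)^k\,P[R'\setminus C].
\]
Proposition 2(b) gives \(P[R'\setminus C]\ge2^{-6}P[R\setminus C]\). Hence \((3/2)^kP[R]\le64\,P[R']\). Sum over \(\sigma\) and apply Proposition 2(a) to \(R'\). QED.

\section{Computing the diagram when the weights are new.}

From now on \(K\) is either a grid, or an arbitrary set for which the tables of Theorem 3 have been built.

\begin{thm}
Let \(\delta\) be given by (\ref{euc}) or (\ref{sq}). For any non-empty \(X\subset K\) and any real weights, the diagram of \(X\) can be computed in expected time \(O(N)\).
\end{thm}
{\bf Remark 1.} The tables depend on neither the weights nor \(B\), so \(B\) may be taken as large as one wishes after the weights are known.

\noindent
{\bf Remark 2.} Inserting random sites in rounds of doubling size is an established method \cite{CS89,ACR03}. Buchin and Mulzer \cite{BM11} find a first conflict for each new site from nearest-neighbour graphs, which relies on the sites being unweighted. We use (\ref{org}) instead, and we draw the new sites only after all pixels have been located in blocks.

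\medskip\noindent
{\bf Proof.} Put \(h=\lceil\log_2N\rceil\) and \(n_i=2^{-i}N\), so that \(n_i>1/2\) for \(i\le h\). We construct sets \(R_h\subset\dots\subset R_0=X\) and their diagrams. The set \(R_i\) will contain \(u_0\), and each other site independently with probability \(2^{-i}\). Thus \(E|R_i|=O(n_i)\).

We draw \(R_h\) directly, in time \(O(N)\). All moments of \(|R_h|\) are bounded, so its diagram is found by brute force in constant expected time. For \(i\ge1\) we pass from \(R=R_i\) to \(S=R_{i-1}\) in four steps.

{\em Step 1.} Construct \(T_R\), and write the sets \(K[\Delta]\), \(\Delta\in T_R\), as unions of blocks. By (\ref{org}) and Jensen's inequality the expected time is
\[
O(n_i+n_i^{1-\theta}N^\theta)=O(2^{-i(1-\theta)}N).
\]
This also bounds the expected number of blocks.

{\em Step 2.} Regard the blocks as one sequence of length \(N\), and mark each position independently with probability \(\rho=1/(2^i-1)\). The gap between two marks is the least \(k\) with \((1-\rho)^k<\xi\), where \(\xi\) is uniform in \([0,1]\). Repeated squaring and bisection find it in expected time \(O(i)\). Running through the blocks and the marks together, we obtain the marked pixels, each with the triangle it is inside. The expected time is \(O(in_i)\) plus the bound of Step 1.

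Let \(S\) consist of \(R\) and the marked sites. Whatever the order of the sequence, each site outside \(R\) is added independently with probability \(\rho\). Since \((1-2^{-i})\rho=2^{-i}\), the set \(S\) has the required distribution, and given \(S\) the set \(R\) is distributed as in Lemma 3.

{\em Step 3.} For each new site, test the pieces attached to its triangle. If there is a conflict, find all pieces in conflict with the site by a search through common sides. By Proposition 2(a), (c) and (d), this lists all conflicts in time \(O(|S|+\sum_\sigma k(\sigma))\).

{\em Step 4.} On a piece \(\sigma\), the function \(\varphi_S\) is the minimum of the functions of the owner and of the \(k(\sigma)\) sites in conflict with \(\sigma\). Divide \(\sigma\) by the lines and conics on which two of these functions agree, and label each region by its minimizer. This takes time polynomial in \(1+k(\sigma)\). Other sites can tie only along curves, so the label is the visible site of \(S\) whose cell contains the region.

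Join these maps by merging their lists of vertices along the common sides of the pieces. Keep only the edges which lie on the boundary of \(B\) or have different labels on their two sides. They make up the boundaries of the cells of \(S\). Follow each of these simple closed curves, and unite consecutive edges which have the same cell, or the same side of \(B\), on the other side. This gives the diagram of \(S\), in time linear in the total size of the maps.

By Lemma 3, Steps 3 and 4 take expected time \(O(E|S|)=O(n_i)\). The total expected time is therefore of order
\[
N+\sum_{i\ge1}\big(2^{-i(1-\theta)}+i\,2^{-i}\big)N=O(N).
\]
QED.

\section{Finding the admissible arcs and the change of the dual variables.}

For the Euclidean distance we need one more table. For distinct pixels \(u,z\) it gives two integers of size \(O(N)\). The first identifies the ray from \(u\) through \(z\) among the rays from \(u\), and the second is the position of \(z\) among the pixels on this ray. For an arbitrary set we sort around each pixel, which adds \(O(N^2\log N)\) to the preparation. For a grid it suffices to write \(z-u\) as a multiple of a primitive vector, and the required table of greatest common divisors is filled in time \(O(N)\) by subtraction.

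\begin{thm}
Let \(\delta\) be given by (\ref{euc}) or (\ref{sq}). Let \(K\) be a grid, or an arbitrary set prepared once in time \(O(N^{2+\varepsilon})\). Then:

(a) For any non-empty \(X\subset K\) and any real weights, the numbers \(\min_{u\in X}(\delta(u,v)-\alpha(u))\), \(v\in K\), can be found together with minimizers in expected time \(O(N)\).

(b) For any dual variables and any non-empty \(L\) and \(U\), the number \(\Theta\) in (\ref{theta}) can be found in expected time \(O(N)\).

(c) For any feasible dual variables, the admissible arcs can be listed in expected time \(O(N+A)\), where \(A\) is their number.
\end{thm}
{\bf Proof.} Compute the diagram of \(X\), and write \(\varphi=\varphi_X\). In case (\ref{euc}) let \(T=T_X\). In case (\ref{sq}) let \(T\) be the completed set of pieces, each attached to itself. In both cases a triangle in \(B\) is covered by the pieces attached to it, and a piece is covered by the triangles to which it is attached.

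Locate all pixels in \(T\). For each pixel at most two owners remain to be compared, which proves (a). Taking \(X=L\) we have \(\Theta=\min_{v\in U}(\varphi(v)-\beta(v))\), which proves (b).

For (c) take \(X=K_1\). By feasibility, \((u,v)\) is admissible exactly when \(\beta(v)=\varphi(v)=f_u(v)\). Discard the sinks with \(\beta(v)<\varphi(v)\). For each remaining sink \(v\) we must list all sites with \(f_u(v)=\varphi(v)\), including those which are not visible.

Let \(I\) be the set of pairs \((u,z)\) with \(u\) visible and \(z\in K\cap V_X(u)\). A pixel which is not a vertex of \(T\) lies in at most two closed triangles, and each triangle has three vertices. By visiting the triangles which contain each pixel we therefore find \(I\) in time \(O(N)\). In particular \(|I|=O(N)\).

{\em The squared distance.} Locate the sites in the triangulation \(T_X\) of the dual subdivision. From the triangle of \(u\) we find in constant time the face of the dual subdivision which has \(u\) in its relative interior, and hence \(F(u)\). By (\ref{leg}), the set \(\{z\in B:f_u(z)=\varphi(z)\}\) is either \(F(u)\) or empty, and one evaluation decides which. In the former case record \(u\) at \(F(u)\).

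For each remaining sink \(v\), output the sites recorded at the faces of the diagram which contain \(v\). These faces are found from the triangles of \(T\) containing \(v\), and their total number is \(O(|I|)\). Each admissible arc is output once.

{\em The Euclidean distance.} The arcs from visible sites are read from \(I\), and the arcs with \(u=v\) are tested directly. Let \(u\ne v\) be a site which is not visible, with \(f_u(v)=\varphi(v)\), and let \(u'\) be a visible site which dominates it. Then
\[
\varphi(v)\le f_{u'}(v)\le|v-u|+|u-u'|-\alpha(u')\le f_u(v)=\varphi(v).
\]
Equality holds throughout, and so
\begin{equation}\label{ray}
v\in V_X(u'),\qquad u\in[u',v],\qquad\alpha(u')-\alpha(u)=|u'-u|.
\end{equation}
Conversely, (\ref{ray}) implies \(f_u(v)=\varphi(v)\). The visible site \(u'\) in (\ref{ray}) is unique. Indeed, two such sites would lie on the ray from \(v\) through \(u\), beyond \(u\), and the farther one would dominate the nearer one. Since the cell is star-shaped about \(u'\), both \((u',u)\) and \((u',v)\) belong to \(I\).

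Sort the pairs \((u',z)\in I\), \(z\ne u'\), by \(u'\), by ray and by position. Radix sorting does this in time \(O(N)\). Walk outwards along each ray, keeping a list of the sites \(u\) already passed which satisfy the last condition in (\ref{ray}). At each remaining sink, output this list. The total time is \(O(N+A)\). QED.

\medskip\noindent
{\bf Remark 1.} For a grid and the distance (\ref{euc}), part (a) computes
\[
v\mapsto\min_{u\in K}\big(\psi(u)+|u-v|\big)
\]
for any real-valued image \(\psi\), exactly and in linear expected time. This is the largest 1-Lipschitz function below \(\psi\), or the erosion of \(\psi\) by a circular cone.

\noindent
{\bf Remark 2.} If no three pixels are collinear, then \(A\le|I|+N=O(N)\). In case (\ref{euc}) this follows from (\ref{ray}). In case (\ref{sq}), if \(F(u)\) is an edge containing a pixel, then \(u\) lies between two other sites. So a site which is not visible can have an arc only when \(F(u)\) is a vertex, and then it has at most one.

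\noindent
{\bf Remark 3.} In general the term \(A\) is needed. On a square grid with the distance (\ref{euc}), the variables \(\alpha(x,y)=-x\) and \(\beta(x,y)=x\) give of order \(N^{3/2}\) admissible arcs.

\section{Summary.}

For the Euclidean distance and for its square, a search for admissible arcs needs time of order \(N\log N\) in the worst case if only the coordinate orders of the pixels have been prepared. After a preparation of cost \(O(N^{2+\varepsilon})\) which depends only on the positions, every search takes expected time linear in the size of its input and output. For digital images the same holds without preparation.

The constants in Section 6 are large, and for arbitrary positions the preparation pays off only over very many searches. We do not know whether tables of subquadratic size would suffice there, or whether the random choices in Theorem 4 can be avoided.

\end{document}
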